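# Linkage-Independent Clustering Beyond Valid Hierarchies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agglomerative clustering returns a tree that depends on the linkage rule. Dreveton, Grossglauser, Kuroda and Thiran removed this dependence, for a class of rules containing single, complete and average linkage, by pruning every cluster that is not *valid*. In this paper, we determine how much less can be pruned. The finest possible outcome is the *consensus hierarchy*, formed by the clusters on which all rules of the class agree. We prove three results. (i) Validity is exactly optimal among prunings that are invariant under replication of items. (ii) Without this invariance, all rules can return the same binary tree on $k$ items although only one of its $k-2$ nontrivial clusters is valid. (iii) For every $\varepsilon>0$, it is NP-hard to distinguish data on which all rules return the same binary tree from data on which they share only valid clusters, at most $k^\varepsilon$ of them nontrivial. Thus, unless $\mathrm P=\mathrm{NP}$, no efficient linkage-independent pruning can guarantee even one additional cluster when all rules are unanimous. Deciding whether the choice of linkage matters at all is coNP-complete, and it remains coNP-hard for Lance–Williams rules on points in the plane.

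## 1 Introduction

Linkage methods organize a data set into a binary tree by repeatedly merging the two most similar clusters. The user must choose how the similarities of a new cluster are computed, and this choice can change most of the tree. It is therefore natural to report only clusters that do not depend on it.

Dreveton, Grossglauser, Kuroda and Thiran [DGKT25] gave a way to do so. A cluster is *valid* if each of its members is more similar to every other member than to any outsider. They identified two conditions under which a linkage rule produces all valid clusters. We call such rules *faithful*. Deleting the invalid clusters from the tree of any faithful rule leaves the same tree $T^*$, the finest valid hierarchy.

Validity is a demanding requirement, however, and this pruning may remove almost everything. Could a milder pruning achieve the same independence from the linkage? A cluster can be kept only if every faithful rule produces it. The best conceivable outcome is thus the intersection $T^\cap$ of the trees of all faithful rules, which we call the *consensus hierarchy*. For every such tree $T$,
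$$T^*\subseteq T^\cap\subseteq T .$$
Our aim is to locate $T^\cap$ between these two bounds.

We first show that $T^*$ cannot be improved if clusters must persist when items are replicated. Without this requirement, the loss can be almost total. We construct data sets on which $T^\cap=T$ while $T^*$ has a single nontrivial cluster. The cause is a symmetry: an update rule cannot tell apart two merging clusters of equal size.

Our main result is that the two extremes $T^\cap=T$ and $T^\cap=T^*$ are NP-hard to distinguish, even when $T^*$ has at most $k^\varepsilon$ nontrivial clusters. The difficulty in the proof is that unanimity must be established for all faithful rules at once, and these can be discontinuous and depend arbitrarily on cluster sizes. We show that symmetry alone forces all of them to check a Boolean formula. When there is a dissenting rule, it is an elementary one, which uses single or complete linkage according to the sizes of the merged clusters. For Lance–Williams rules, the reduction can be carried out in the Euclidean plane.

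**Notations.** The set $\mathcal X$ has $k$ items, and $[m]=\{1,\dots,m\}$. We write $\operatorname{lca}(x,y)$ for the smallest vertex of a tree containing $x$ and $y$. Two sets *overlap* if they intersect and neither contains the other. Inputs to computational problems are rational.

**Paper Organization.** Section 2 defines faithful rules and the consensus hierarchy. Section 3 contains the results, and Section 4 compares them with earlier work. The longer proofs are in Appendices A and B.

## 2 Preliminaries and Notations

### 2.1 Valid Clusters and Faithful Linkages

A *data set* is a pair $(\mathcal X,s)$, where $s\colon\mathcal X\times\mathcal X\to\mathbb R_+$ is symmetric and $s(x,x)>s(x,y)$ for $x\ne y$. A *tree* on $\mathcal X$ is a family of nonempty subsets, no two overlapping, that contains $\mathcal X$ and the singletons. Its other members are *nontrivial*. A binary tree has $k-2$ nontrivial clusters.

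**Definition 1 (Valid cluster).** A nonempty set $C\subseteq\mathcal X$ is *valid* if $s(x,y)>s(x,z)$ for all $x,y\in C$ and $z\notin C$. The valid clusters form a tree, denoted by $T^*$.

A linkage algorithm starts with the singletons as active clusters and repeatedly merges a most similar active pair $t_1,t_2$. For every other active cluster $t_3$, it sets
$$s(t_1\cup t_2,t_3)=f(h,\alpha,\beta,|t_1|,|t_2|,|t_3|),$$
where $\alpha=s(t_1,t_3)$, $\beta=s(t_2,t_3)$, and $h=s(t_1,t_2)$ is the *level* of the merge. The update rule $f$ takes nonnegative values. As in [DGKT25], it is right-continuous in $h$ and does not depend on the order of $t_1$ and $t_2$:
$$f(h,\alpha,\beta,n_1,n_2,n_3)=f(h,\beta,\alpha,n_2,n_1,n_3).\tag{1}$$
A *run* is an execution of this algorithm, with any tie-breaking.

**Definition 2 (Faithful rule).** The rule $f$ is *faithful* if, for all values of the arguments:

- **(F1)** $\min(\alpha,\beta)\le f(h,\alpha,\beta,n_1,n_2,n_3)\le\max(\alpha,\beta)$;
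- **(F2)** $\alpha>\alpha'$ and $\beta>\beta'$ imply $f(h,\alpha,\beta,n_1,n_2,n_3)>f(h,\alpha',\beta',n_1,n_2,n_3')$.

This restates the two conditions of [DGKT25]. Their *monotonicity across merges* requires that $\alpha>\max(\alpha',\gamma)$ and $\beta>\max(\beta',\gamma)$ imply
$$f(h,\alpha,\beta,n_1,n_2,n_3)>\max\big(f(h,\alpha',\beta',n_1,n_2,n_3'),\gamma\big),$$
which amounts to (F2) and the lower bound in (F1). Their *dominance preservation* requires that any $\gamma>\max(\alpha,\beta)$ exceed the updated value, which is the upper bound in (F1). We use the following result.

**Fact 1 ([DGKT25, Section 3.2]).** *The tree of every run of a faithful rule contains $T^*$.*

By induction, (F1) also implies that any two active clusters satisfy
$$\min_{x\in t,\,x'\in t'}s(x,x')\ \le\ s(t,t')\ \le\ \max_{x\in t,\,x'\in t'}s(x,x').\tag{2}$$

Single linkage ($f=\max(\alpha,\beta)$), complete linkage ($f=\min(\alpha,\beta)$) and average linkage are faithful. So is every *switching rule*, which applies either $\max$ or $\min$ according to the unordered pair $\{n_1,n_2\}$. These are all *Lance–Williams rules* [LW67], that is, of the form
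$$f=\eta_1\alpha+\eta_2\beta+\eta_3h+\eta_4|\alpha-\beta|,$$
with coefficients depending only on the sizes. A rule is *level-free* if it does not depend on $h$. Every faithful Lance–Williams rule is level-free, because (F1) at $\alpha=\beta=0$ forces $\eta_3=0$.

### 2.2 Linkage-Independent Pruning

**Definition 3.** A *pruning* receives a data set and the tree of a run of a faithful rule, and deletes some nontrivial clusters. It is *linkage-independent* if the resulting tree $H(\mathcal X,s)$ depends only on the data set. The *consensus hierarchy* $T^\cap$ is the intersection of the trees of all runs of all faithful rules.

Every linkage-independent pruning satisfies $H\subseteq T^\cap$, and keeping exactly $T^\cap$ is such a pruning. Fact 1 gives $T^*\subseteq T^\cap$. This inclusion can be strict.

**Example 1.** Let $\mathcal X=\{0,3,5,9\}$ and $s(x,y)=10-|x-y|$. The cluster $\{0,3,5\}$ is invalid, because $s(5,0)<s(5,9)$. Every run first forms $t=\{3,5\}$. By (1), (F2) and (F1),
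$$s(t,0)=f(8,7,5,1,1,1)=f(8,5,7,1,1,1)>f(8,4,6,1,1,1)=s(t,9)>s(0,9).$$
Hence $\{0,3,5\}\in T^\cap$.

## 3 Consensus Hierarchy

### 3.1 Optimality of Validity under Replication

Example 1 relies on a merge between clusters of equal size. Replicating items destroys such coincidences.

Given positive integers $w(x)$, let $\mathcal X^w$ contain $w(x)$ copies of each item $x$. Copies of distinct items inherit their similarity. Distinct copies of one item have similarity $1+\max s$, and self-similarities equal $2+\max s$. Denote this similarity by $s^w$, and the set of all copies of members of $C$ by $C^w$. A linkage-independent pruning is *replication-invariant* if $C\in H(\mathcal X,s)$ implies $C^w\in H(\mathcal X^w,s^w)$ for every $w$.

**Theorem 1 (Optimality under Replication).** *The pruning that keeps $T^*$ is replication-invariant. Every replication-invariant, linkage-independent pruning satisfies $H\subseteq T^*$.*

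*Proof.* The first claim follows from Definition 1. For the second, let $C$ be invalid, so that $s(x,y)\le s(x,z)$ for some distinct $x,y\in C$ and $z\notin C$. Take $k$ copies of each of $x,y,z$ and one copy of every other item. Consider the faithful rule that returns $\alpha$ if $n_1>n_2$, $\beta$ if $n_1<n_2$, and $(\alpha+\beta)/2$ otherwise.

By (2), a run first forms the three groups of copies. As long as they lie in three different active clusters $t_x,t_y,t_z$, every other active cluster has at most $k-3$ items. Absorbing such a cluster does not change the similarities among $t_x,t_y,t_z$, so $s(t_x,t_y)\le s(t_x,t_z)$ throughout. If ties are broken against the pair $(t_x,t_y)$, the first merge among the three joins $t_z$ with $t_x$ or $t_y$. The result overlaps $C^w$. Hence $C^w\notin H(\mathcal X^w,s^w)$, and therefore $C\notin H(\mathcal X,s)$. ∎

### 3.2 Construction of Invalid Consensus Clusters

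While a run builds a cluster $Y$, it computes the similarity of $Y$ to each outside item by iterating means along one common tree. The next definition isolates this computation.

**Definition 4 (Mean systems and tests).** A *mean system* $M$ is a family of maps $M_{n_1,n_2}\colon[0,1]^2\to[0,1]$ that are nondecreasing in each argument, lie between the minimum and the maximum of their arguments, and satisfy $M_{n_1,n_2}(a,a')=M_{n_2,n_1}(a',a)$.

Given a binary tree $B$ on a set $Y$ and a labeling $b\colon Y\to\{0,1\}$, define the *value* of each vertex by $M[\{x\};b]=b(x)$ and, for siblings $t_1,t_2$,
$$M[t_1\cup t_2;b]=M_{|t_1|,|t_2|}\big(M[t_1;b],M[t_2;b]\big).$$
A *test* $(B,b,c)$ consists of such a tree and two labelings, where $b$ is not identically $0$ and some leaf has $b(x)=0$ and $c(x)=1$. The system $M$ *passes* the test if $M[Y;b]\ge M[Y;c]$, and *fails* otherwise.

To associate a mean system with a faithful rule $f$, let
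$$h_{n_1,n_2}=3+\frac1{(n_1+n_2)^2+\min(n_1,n_2)} .$$
Let $\lambda\colon[0,1]\to\mathbb R_+$ be affine and strictly increasing. We take $\lambda(a)=1+a$ everywhere except in Appendix B.2. Define $M^f$ by
$$\lambda\big(M^f_{n_1,n_2}(a,a')\big)=\sup\big\{f(h_{n_1,n_2},\alpha,\beta,n_1,n_2,1):\ 0\le\alpha\le\lambda(a),\ 0\le\beta\le\lambda(a')\big\}.\tag{3}$$
The supremum makes these maps nondecreasing, so $M^f$ is a mean system by (1) and (F1). We say that $f$ passes or fails when $M^f$ does. For a switching rule, $M^f$ makes the same choices of $\min$ and $\max$ as $f$. In particular, single linkage passes every test, because it gives $M^f[Y;b]=1$.

**Lemma 1 (From tests to data).** *Given a test with $n$ leaves and $k\ge n+2$, one can construct in time polynomial in $k$ a data set with $k$ items and a binary tree $T^\circ$ such that:*

1. *there are exactly $n-1$ nontrivial valid clusters;*
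2. *if a faithful rule passes the test, all its runs return $T^\circ$;*
3. *if a switching rule fails the test, the tree $T$ of each of its runs satisfies $T\cap T^\circ=T^*$.*

*Proof sketch.* We add items $y_1,\dots,y_L$ whose similarities to $Y$ encode $b$, and an item $z$ whose similarities encode $c$. Every run first builds $B$. A passing rule then attaches $y_1,\dots,y_L,z$ in this order. A failing switching rule attaches $z$ first, which excludes all the intermediate clusters. The full proof is in Appendix A.2. ∎

**Proposition 1 (Largest Possible Gap).** *For every $k\ge4$, there is a data set with one nontrivial valid cluster on which all runs of all faithful rules return the same binary tree.*

*Proof.* Apply Lemma 1 to the test with two leaves, $b=(1,0)$ and $c=(0,1)$. Every mean system passes it, because $M_{1,1}$ is symmetric. ∎

This is extremal. If all runs agree, a most similar pair of distinct items cannot tie with an overlapping pair, so it is valid.

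### 3.3 Hardness of the Consensus Hierarchy

Proposition 1 leaves much room to improve on $T^*$. We now show that efficient algorithms cannot use this room in the worst case.

A *monotone formula* is a conjunction of clauses on three not necessarily distinct variables each. A *positive* clause requires one of its variables to be true, and a *negative* clause requires one to be false. We assume that both kinds occur. Satisfiability of monotone formulas is NP-complete, since it includes 2-colorability of hypergraphs with edges of size at most three [Lov73].

**Lemma 2 (From formulas to tests).** *Let $\Phi$ be a monotone formula on $v$ variables, and let $m$ be the least power of two exceeding the number of clauses of each kind. One can construct in polynomial time a test with $m^2(6v+6)$ leaves such that:*

1. *if a mean system $M$ fails the test, then for some $\theta$ the formula $\Phi$ is satisfied by making true exactly the variables $i\in[v]$ with $M_{i,2v+1-i}(0,1)>\theta$;*
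2. *if $\Phi$ is satisfiable, some switching rule fails the test.*

*Proof sketch.* A mean system assigns a number to each variable, and then to each clause. We place the positive clauses in one column of a square array and the negative clauses in one row. Symmetry allows us to move this row and this column so that they cross at any chosen pair of clauses. Failure therefore requires every positive clause to have a larger value than every negative clause, and a threshold between them gives a satisfying assignment. The full proof is in Appendix A.3. ∎

Although there are uncountably many faithful rules, their runs have short certificates. The next lemma is proved in Appendix B.1.

**Lemma 3.** *Deciding whether a given binary tree is returned by some run of some faithful rule on a given data set is in NP.*

**Theorem 2 (Hardness of the Consensus Hierarchy).** *For every $\varepsilon>0$, among data sets with at most $k^\varepsilon$ nontrivial valid clusters, it is NP-hard to distinguish the following cases.*

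- *(a) All runs of all faithful rules return the same binary tree.*
- *(b) Single linkage and some switching rule have only valid clusters in common, however ties are broken. In particular, $T^\cap=T^*$.*

*Moreover, it is coNP-complete to decide whether (a) holds, and also whether a given cluster belongs to $T^\cap$.*

*Proof.* Given $\Phi$, let $n$ be the number of leaves of the test of Lemma 2, and apply Lemma 1 with $k=n^{\lceil1/\varepsilon\rceil}+2$. There are $n-1\le k^\varepsilon$ nontrivial valid clusters. If $\Phi$ is unsatisfiable, every mean system passes and (a) holds. Otherwise some switching rule fails while single linkage passes, and (b) holds.

Since $k-2>n-1$, the tree $T^\circ$ has an invalid cluster, which belongs to $T^\cap$ exactly in case (a). Both decision problems are therefore coNP-hard. They are in coNP by Lemma 3: a negative answer is certified by two different achievable trees, or by one that omits the given cluster. ∎

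The data sets of Lemma 1 contain many equal similarities, which serve to control rules that depend on the level. For level-free rules, neither ties nor high dimension are needed. The following theorem is proved in Appendix B.2.

**Theorem 3 (Hardness in the Plane).** *Fix a strictly decreasing $\psi\colon\mathbb R_+\to\mathbb R_+$ and let $s(x,y)=\psi(\|x-y\|)$. Let $\mathcal F$ be any class of level-free faithful rules containing the switching rules, such as the faithful Lance–Williams rules. Given a finite set of points in $\mathbb Q^2$, it is coNP-hard to decide whether all runs of all rules in $\mathcal F$ return the same tree. On the constructed instances, the answer is unchanged by sufficiently small perturbations of the points.*

### 3.4 Consequences of Theorem 2

**Efficient prunings.** In the worst case, the pruning of [DGKT25] cannot be improved by a single cluster, even when nothing at all needs to be pruned.

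**Corollary 1.** *Suppose that $\mathrm P\ne\mathrm{NP}$ and let $\varepsilon>0$. For every polynomial-time linkage-independent pruning, there are arbitrarily large data sets on which $T^\cap$ has $k-2$ nontrivial clusters, $T^*$ has at most $k^\varepsilon$, and the pruning keeps only valid clusters.*

*Proof.* Otherwise, the pruning keeps an invalid cluster on all sufficiently large instances of case (a). It never does so in case (b), because $H\subseteq T^\cap=T^*$. Lemma 1 allows us to take $k$ above any fixed bound. Running single linkage, pruning its tree and checking validity would then decide satisfiability in polynomial time. ∎

**Comparing many linkages.** One might instead run a large panel of rules and keep the clusters that they share. The same construction gives an unconditional lower bound: a panel needs $2^{\Omega(k^{1/3})}$ members just to detect dissent by a switching rule.

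**Corollary 2.** *Let $v\ge2$ be even, let $k\ge9v^3+2$, and let $\mathcal P$ be a set of fewer than $\binom v{v/2}$ faithful rules. There is a data set with $k$ items on which all rules in $\mathcal P$ return the same binary tree, while a switching rule shares only valid clusters with this tree, fewer than $9v^3$ of them nontrivial.*

*Proof.* For a fixed $f$, the sets $\{i:M^f_{i,2v+1-i}(0,1)>\theta\}$ are nested as $\theta$ varies, so at most one has size $v/2$. Choose $S\subseteq[v]$ of size $v/2$ that arises in this way for no $f\in\mathcal P$. Let $\Phi$ have the positive clause $(i,i,i)$ for $i\in S$ and the negative clause $(i,i,i)$ for $i\notin S$. Its only satisfying assignment makes exactly $S$ true. By Lemma 2, all rules in $\mathcal P$ pass the test and some switching rule fails. Since $m\le v$, the test has at most $9v^3$ leaves, and Lemma 1 concludes. ∎

## 4 Discussion and Related Work

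### 4.1 Valid Clusters and Their Extensions

**Apresjan clusters.** Valid clusters go back to Apresjan [Apr66]. Bryant and Berry [BB01] showed that they belong to the single and average linkage trees; see also [BBV08] for single linkage. The extension to all faithful rules, and the use of pruning to remove the dependence on the rule, are due to [DGKT25]. These results give clusters that must belong to $T^\cap$. Ours concern what else $T^\cap$ contains and whether it can be found.

**Finer hierarchies.** Bryant and Berry also introduced weaker cluster criteria related to single or average linkage, and proved that recognizing their *stable clusters* is NP-hard. That result concerns one criterion, whereas Corollary 1 covers every efficient criterion that guarantees independence from the linkage. Kuroda, Dreveton, Grossglauser and Thiran [KDGT26] showed that finitely many methods satisfying hierarchical versions of Kleinberg's axioms share a backbone of well-separated clusters. Their class is different from ours and excludes, for instance, complete and average linkage.

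**Classical properties.** Property (F1) is known as space conservation [CV96]. Replication invariance adapts the point proportion admissibility of Fisher and Van Ness [FV71], which was developed further in [ABBL12].

### 4.2 Related Computational Perspectives

**Selecting a linkage.** Learning the parameter of a linkage family was studied in [BNVW17]. The closest hardness result we know is due to Sharma [Sha26, Theorem M.1]: it is NP-hard to decide whether some exponent of power-mean linkage realizes a prescribed root bipartition. Theorem 2 asks only whether any two rules disagree, so its unanimous case must control the entire tree of every faithful rule. It also separates the two ends of the interval $T^*\subseteq T^\cap\subseteq T$.

**Scope and future directions.** Our lower bounds are worst-case statements. Efficient prunings can improve on $T^*$ for particular inputs, such as Example 1. We have not proved hardness without ties for the class of all faithful rules, nor the $k^\varepsilon$ gap in a fixed dimension.

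## A Proofs of Lemmas 1 and 2

### A.1 Auxiliary Lemma

**Lemma 4.** *Let $(B,b,c)$ be a test on $Y\subset\mathcal X$ and let $y,z\in\mathcal X\setminus Y$. Assume the following.*

- **(E1)** *Every vertex of $B$ is valid. Any two items of $Y$ are more similar than any two distinct items that are not both in $Y$.*
- **(E2)** *For some $\mu$ and all $x\in Y$,*
$$s(x,y)>\lambda(b(x)),\qquad s(x,z)\le\lambda(c(x)),$$
$$s(x,y)>\mu\iff b(x)=1,\qquad s(x,z)>\mu\iff c(x)=1.$$

*Let $f$ be faithful. Suppose either that $f$ is level-free, or that $s$ equals $h_{|t_1|,|t_2|}$ on $t_1\times t_2$ for all siblings $t_1,t_2$ of $B$. Then the first $|Y|-1$ merges of every run build $B$. At that point, $s(Y,y)>s(Y,z)$ if $f$ passes the test, and $s(Y,y)<s(Y,z)$ if $f$ is a switching rule that fails it.*

*Proof.* By (E1) and (2), all merges take place inside $Y$ until $Y$ is formed. They build a binary tree on $Y$, which contains $B$ by Fact 1 and hence equals $B$. Let $t=t_1\cup t_2$ be one of these merges, with $n_i=|t_i|$. Either its level is irrelevant, or it equals $h_{n_1,n_2}$ by (2). Thus, for each item $e\notin Y$,
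$$s(t,e)=f\big(h_{n_1,n_2},s(t_1,e),s(t_2,e),n_1,n_2,1\big).\tag{4}$$

We claim that every $t\in B$ satisfies
$$s(t,y)>\lambda(M^f[t;b])\qquad\text{and}\qquad s(t,z)\le\lambda(M^f[t;c]).\tag{5}$$
For leaves, this is (E2). Suppose that it holds for $t_1$ and $t_2$. Then $s(t,z)$ is one of the terms of the supremum (3) defining $\lambda(M^f[t;c])$, which gives the second inequality. For the first, choose $\alpha_i$ with $\lambda(M^f[t_i;b])<\alpha_i<s(t_i,y)$. By (F2), the number $f(h_{n_1,n_2},\alpha_1,\alpha_2,n_1,n_2,1)$ is strictly smaller than $s(t,y)$ and larger than every term of the supremum defining $\lambda(M^f[t;b])$. This proves (5). If $f$ passes, taking $t=Y$ gives $s(Y,y)>s(Y,z)$.

Now let $f$ be a switching rule. Thresholding at $\mu$ commutes with $\min$ and $\max$. By (E2) and (4), $M^f[Y;b]$ and $M^f[Y;c]$ are therefore the indicators of $s(Y,y)>\mu$ and $s(Y,z)>\mu$. If $f$ fails, they equal $0$ and $1$, so $s(Y,y)\le\mu<s(Y,z)$. ∎

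### A.2 Proof of Lemma 1

**Step 1. Construction.** Let $L=k-n-1$ and $\mathcal X=Y\cup\{y_1,\dots,y_{L+1}\}$, and write $z=y_{L+1}$. Put $\delta_j=(L+1-j)/(2L+2)$, so that
$$\tfrac12>\delta_1>\dots>\delta_L>\delta_{L+1}=0 .$$
Self-similarities equal $4$. For distinct $x,x'\in Y$, let $s(x,x')=h_{n_1,n_2}$, where $n_1,n_2$ are the sizes of the children of $\operatorname{lca}(x,x')$ in $B$. For $x\in Y$, the remaining similarities are
$$s(x,y_j)=1+b(x)+\delta_j\quad(j\le L),\qquad s(x,z)=1+c(x),\qquad s(y_i,y_j)=\delta_j\quad(i<j\le L+1).$$
The numbers $h_{n_1,n_2}$ lie in $(3,4)$ and strictly decrease when $n_1+n_2$ increases, so (E1) holds. Property (E2) holds with $\mu=3/2$ and $y=y_j$, for every $j\le L$. By Lemma 4, every run of a faithful rule first builds $B$.

Write $Y_i=Y\cup\{y_1,\dots,y_i\}$. Let $T^\circ$ consist of $B$, the singletons, and $Y_1,\dots,Y_{L+1}=\mathcal X$.

**Step 2. Passing rules.** Let $f$ pass the test. We show by induction on $i=0,\dots,L$ that every run reaches the active clusters $Y_i,\{y_{i+1}\},\dots,\{y_{L+1}\}$, and that the numbers $\sigma_j=s(Y_i,y_j)$ then satisfy
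$$\sigma_{i+1}>\dots>\sigma_{L+1}\qquad\text{and}\qquad\sigma_j\ge\delta_j\quad(j>i).\tag{6}$$

Let $i=0$. We have $\sigma_j\ge1$ by (2). For each $x\in Y$, the similarity $s(x,y_j)$ strictly decreases over $j\in[L]$. By (4) and (F2), this order is preserved along $B$, so $\sigma_1>\dots>\sigma_L$. Lemma 4 gives $\sigma_L>\sigma_{L+1}$.

Assume (6) for some $i<L$. Any two remaining singletons have similarity less than $\delta_{i+1}\le\sigma_{i+1}$. The unique most similar pair is thus $(Y_i,\{y_{i+1}\})$. After this merge, for $j>i+1$,
$$s(Y_{i+1},y_j)=f(\sigma_{i+1},\sigma_j,\delta_j,|Y_i|,1,1).$$
This is strictly decreasing in $j$ by (F2), and at least $\delta_j$ by (F1). The induction is complete, and point 2 follows.

**Step 3. Valid clusters.** Single linkage passes the test, so $T^*\subseteq T^\circ$ by Fact 1. A leaf $x$ with $b(x)=0$ and $c(x)=1$ satisfies $s(x,y_1)<s(x,z)$. Hence $Y_1,\dots,Y_L$ are invalid. The nontrivial valid clusters are therefore exactly the $n-1$ non-singleton vertices of $B$. This proves point 1.

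**Step 4. Failing switching rules.** Once $B$ is built, Lemma 4 and (2) give $s(Y,z)>s(Y,y_j)\ge1$ for all $j\le L$. Any two remaining singletons have similarity below $1/2$. The next merge thus forms $Y\cup\{z\}$, which overlaps each of $Y_1,\dots,Y_L$. Hence $T\cap T^\circ=T^*$, which proves point 3. ∎

### A.3 Proof of Lemma 2

**Step 1. Variables and clauses.** Let $R=2v+1$ and $W=3R+3=6v+6$. Write $\langle a\rangle_r$ for any binary tree with $r$ leaves, all labeled $a$. Its value is $a$ under every mean system. Write $A*A'$ for the tree obtained by joining disjoint copies of $A$ and $A'$ under a new root.

Represent the variable $i$ by $U_i=\langle0\rangle_i*\langle1\rangle_{R-i}$. Represent a clause on the variables $i_1,i_2,i_3$ by
$$\big(((\langle0\rangle_1*U_{i_1})*U_{i_2})*U_{i_3}\big)*\langle0\rangle_2\qquad\text{if it is positive,}$$
$$\big(((\langle1\rangle_2*U_{i_1})*U_{i_2})*U_{i_3}\big)*\langle1\rangle_1\qquad\text{if it is negative.}$$
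Both trees have $W$ leaves. By repeating clauses, assume that the positive ones are indexed by $j=2,\dots,m$ and the negative ones by $l=1,\dots,m-1$.

Fix a mean system $M$. Every copy of $U_i$ has the same value $u_i=M_{i,R-i}(0,1)\in[0,1]$. Let $p_j$ and $q_l$ be the values of the positive clause $j$ and the negative clause $l$. Because means lie between their arguments,
$$p_j\le\max\{u_i:i\text{ in positive clause }j\},\qquad q_l\ge\min\{u_i:i\text{ in negative clause }l\}.\tag{7}$$

**Step 2. The test.** Form an $m\times m$ array of disjoint *cells*, each a binary tree with $W$ leaves.

| Cell | Tree | Labels $b$ | Labels $c$ |
|---|---|---|---|
| $(1,l)$, $l<m$ | negative clause $l$ | those of the clause | all $0$ |
| $(1,m)$ | arbitrary | all $0$ | all $1$ |
| $(j,m)$, $j>1$ | positive clause $j$ | all $1$ | those of the clause |
| all others | arbitrary | all $1$ | all $0$ |

Join the cells of each row, in order, by a perfect binary tree. Then join the rows, in order, by a perfect binary tree. This defines a test $(B,b,c)$ with $m^2W$ leaves. Under $b$ and $c$, the values of the cells are
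$$A_b=\begin{pmatrix}q_1&\cdots&q_{m-1}&0\\1&\cdots&1&1\\ \vdots&&\vdots&\vdots\\1&\cdots&1&1\end{pmatrix},\qquad A_c=\begin{pmatrix}0&\cdots&0&1\\0&\cdots&0&p_2\\ \vdots&&\vdots&\vdots\\0&\cdots&0&p_m\end{pmatrix}.$$
The value of the root is a function $G$ of the array of cell values, and $G$ is nondecreasing in every entry.

**Step 3. Symmetry.** Above the cells, siblings have equal sizes, and these sizes depend only on the depth. All vertices at one depth therefore apply the same symmetric map. Exchanging the two children of every vertex at that depth leaves $G$ unchanged.

Index the rows and the columns by their binary addresses in the perfect trees. Such an exchange flips one bit of all row addresses, or one bit of all column addresses. By composing exchanges, we can permute the rows so as to send any given row to any position, without changing $G$. The same holds for the columns.

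**Step 4. Failure yields a satisfying assignment.** Suppose that $p_j\le q_l$ for some $j$ and $l$. Using Step 3, permute the rows of $A_b$ so that its first row becomes row $j$, and call the result $A_b'$. Permute the columns of $A_c$ so that its last column becomes column $l$, and call the result $A_c'$.

Outside row $j$, the entries of $A_b'$ equal $1$. Outside column $l$, the entries of $A_c'$ equal $0$. At position $(j,l)$, their entries are $q_l$ and $p_j$, respectively. Thus $A_b'\ge A_c'$ entrywise, and
$$G(A_b)=G(A_b')\ge G(A_c')=G(A_c).$$
So $M$ passes the test.

Consequently, if $M$ fails, then $\theta=\max_lq_l$ is strictly smaller than every $p_j$. By (7), each positive clause contains a variable with $u_i>\theta$, and each negative clause contains a variable with $u_i\le\theta$. This proves point 1.

**Step 5. A satisfying assignment yields failure.** Given a satisfying assignment, define a switching rule as follows, using $\min$ for all unlisted pairs.

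| Merges | Pairs of sizes | Operation |
|---|---|---|
| variable $i$ | $\{i,R-i\}$ | $\max$ if $i$ is true, $\min$ otherwise |
| positive clauses | $\{1,R\},\{R+1,R\},\{2R+1,R\},\{3R+1,2\}$ | $\max$ |
| negative clauses | $\{2,R\},\{R+2,R\},\{2R+2,R\},\{3R+2,1\}$ | $\min$ |
| within a row | $\{r,r\}$ with $W\le r<mW$ | $\max$ |
| between rows | $\{r,r\}$ with $r\ge mW$ | $\min$ |

The listed pairs are distinct. Those of the first line have sum $R$ and distinct smaller entries. Those of the next two lines have the distinct sums $R+1$, $R+2$, $2R+1$, $2R+2$, $3R+1$, $3R+2$, apart from two different pairs of sum $W$. The remaining pairs have sum at least $2W$.

Under this rule, $u_i$ is the truth value of variable $i$. Hence every $p_j$ equals $1$ and every $q_l$ equals $0$. The function $G$ is the minimum of the row maxima, so $G(A_b)=0<1=G(A_c)$. This proves point 2. ∎

## B Additional Proofs

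### B.1 Proof of Lemma 3

**The certificate.** It lists the $k-1$ merges and the $O(k^2)$ updated similarities. Each update gives a *record* $(h,\alpha,\beta,n_1,n_2,n_3;w)$, where $w$ is the claimed value of $f$. We add the mirror image of every record under (1). The verifier checks that:

- the merges produce the given tree, and each joins a most similar active pair;
- records with the same arguments have the same value;
- every record satisfies (F1), and every pair of records satisfies (F2).

A run of a faithful rule passes these checks. The checks involve similarities only through comparisons, and all updated values lie between the smallest and largest input values. We may therefore replace the distinct updated values lying strictly between two consecutive input values by equally spaced rationals, in the same order. The certificate then has polynomial length.

**Extension to a faithful rule.** Conversely, consider an accepted certificate. Choose $\eta\in(0,1]$ such that $\eta\max s$ is smaller than every positive difference between recorded values $w$. Fix a recorded level $h$ and sizes $n_1,n_2$, and define
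$$g(\alpha,\beta)=\max\Big\{\min(\alpha,\beta),\ \max\big[w'+\eta\min(\alpha-\alpha',\beta-\beta')\big]\Big\}.$$
The inner maximum ranges over the records $(h,\alpha',\beta',n_1,n_2,n_3';w')$ with $\alpha'<\alpha$ and $\beta'<\beta$, and is omitted if there are none. Let $f(h,\alpha,\beta,n_1,n_2,n_3)$ be the recorded value when there is one, and $g(\alpha,\beta)$ otherwise.

The records are closed under mirroring, so (1) holds. Property (F1) holds because
$$w'+\eta\min(\alpha-\alpha',\beta-\beta')\le\max(\alpha',\beta')+\min(\alpha-\alpha',\beta-\beta')\le\max(\alpha,\beta).$$
For (F2), compare a lower argument with an upper one that is strictly larger in both $\alpha$ and $\beta$. There are four cases.

- *Both are recorded.* The verifier has checked the inequality.
- *Neither is recorded.* Every term defining $g$ at the lower argument is present, and strictly larger, at the upper one.
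- *Only the lower is recorded.* Its record contributes to $g$ at the upper argument a term exceeding its value.
- *Only the upper is recorded,* with value $w$. At the lower argument, the term $\min(\alpha,\beta)$ is less than $w$ by (F1). Every record contributing there has $w'<w$ by the verifier's check, so its term is at most $w'+\eta\max s<w$.

Finally, at an arbitrary level $h$, use the definition for the largest recorded level not exceeding $h$, or for the smallest recorded level if there is none. The resulting rule is right-continuous in $h$ and faithful, and the certificate describes one of its runs. ∎

### B.2 Proof of Theorem 3

Take the test $(B,b,c)$ of Appendix A.3, with $n=|Y|$ leaves, and call the cell $(1,m)$ the *corner*. Order the leaves so that every vertex of $B$ is an interval and the cells appear row by row, from left to right. All leaves before the corner have $c=0$, and all leaves after it have $b=1$. We place these two parts along two perpendicular rays.

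**Step 1. Placing the leaves.** Let $K=5n$. For a non-singleton $t\in B$, put $g(t)=K^{|t|-W-1}$ if $t$ is contained in the corner, and $g(t)=K^{|t|}$ otherwise. Then $g(t')\ge Kg(t)$ whenever $t\subsetneq t'$.

Define increasing positions $\pi(x)\in\mathbb Q$ by putting the first leaf of the corner at $0$ and leaving a gap $g(\operatorname{lca}(x,x'))$ between consecutive leaves $x,x'$. The corner lies in $[0,n/K]=[0,1/5]$. Identify each leaf $x$ with the point
$$(x^{(1)},x^{(2)})=\big(\max(\pi(x),0),\ \min(\pi(x),0)\big)+\big(3b(x)-1,\ 3c(x)-2\big).\tag{8}$$

Let $x\ne x'$ be leaves and let $t=\operatorname{lca}(x,x')$. Then $g(t)\le|\pi(x)-\pi(x')|\le ng(t)$. The first term of (8) multiplies this distance by a factor in $[1/\sqrt2,1]$. If $t$ is contained in the corner, the second term is the same for $x$ and $x'$. Otherwise it changes their distance by at most $3\sqrt2<5$, while $g(t)\ge K^2\ge25$. In both cases,
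$$g(t)/2\ \le\ \|x-x'\|\ \le\ 2n\,g(t).$$
Because $K>4n$, every vertex of $B$ is valid within $Y$.

**Step 2. Two distant points.** Let $\rho=nK^n+3$, so that $\|x\|\le\rho$ for all $x\in Y$. Put $D=\rho^2$, $y=(D,0)$, $z=(0,D)$, and $\mathcal X=Y\cup\{y,z\}$. All coordinates have $O(n\log n)$ bits.

Distances within $Y$ are at most $2\rho$, and distances from $Y$ to $y$ or $z$ lie in $[D-\rho,D+\rho]$. Since $\rho>3$,
$$2\rho<D-\rho\qquad\text{and}\qquad D+\rho<\sqrt2D=\|y-z\| .$$
Thus (E1) holds, and $(y,z)$ is the unique least similar pair.

For $x\in Y$, we have $0\le\|x\|^2\le D$ and
$$\|x-y\|^2=D^2-2Dx^{(1)}+\|x\|^2,\qquad\|x-z\|^2=D^2-2Dx^{(2)}+\|x\|^2 .$$
Among these distances, increasing the relevant coordinate by at least $1$ therefore gives a strictly smaller distance. By (8) and the order of the leaves, the coordinates fall into four nonempty groups.

| Group | Similarities | Coordinate |
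|---|---|---|
| 1 | $s(x,z)$ with $c(x)=0$ | $x^{(2)}\le-2$ |
| 2 | $s(x,y)$ with $b(x)=0$ | $-1\le x^{(1)}\le-4/5$ |
| 3 | $s(x,z)$ with $c(x)=1$ | $x^{(2)}=1$ |
| 4 | $s(x,y)$ with $b(x)=1$ | $x^{(1)}\ge2$ |

Every similarity in a group is strictly smaller than every similarity in the next. Choose $\lambda(0)$ strictly between groups 1 and 2, $\mu$ strictly between groups 2 and 3, and $\lambda(1)$ strictly between groups 3 and 4. Then (E2) holds.

**Step 3. Conclusion.** By Lemma 4, every run of a rule in $\mathcal F$ first builds $B$. By (2), it then merges $Y$ with $y$ or with $z$. If $\Phi$ is unsatisfiable, every mean system passes by Lemma 2, so every run chooses $y$. If $\Phi$ is satisfiable, single linkage chooses $y$ and a failing switching rule chooses $z$. Hence all runs return the same tree if and only if $\Phi$ is unsatisfiable.

The argument uses only finitely many strict inequalities between distances. These persist under sufficiently small perturbations of the points. ∎

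## References

[ABBL12] M. Ackerman, S. Ben-David, S. Brânzei, and D. Loker. Weighted clustering. In *AAAI*, 2012.

[Apr66] J. D. Apresjan. An algorithm for constructing clusters from a distance matrix. *Mashinnyi perevod i prikladnaja lingvistika*, 9:3–18, 1966.

[BB01] D. Bryant and V. Berry. A structured family of clustering and tree construction methods. *Advances in Applied Mathematics*, 27:705–732, 2001.

[BBV08] M.-F. Balcan, A. Blum, and S. Vempala. A discriminative framework for clustering via similarity functions. In *STOC*, 2008.

[BNVW17] M.-F. Balcan, V. Nagarajan, E. Vitercik, and C. White. Learning-theoretic foundations of algorithm configuration for combinatorial partitioning problems. In *COLT*, 2017.

[CV96] Z. Chen and J. W. Van Ness. Space-conserving agglomerative algorithms. *Journal of Classification*, 13:157–168, 1996.

[DGKT25] M. Dreveton, M. Grossglauser, D. Kuroda, and P. Thiran. Hierarchical linkage clustering beyond binary trees and ultrametrics. arXiv:2511.18056, 2025.

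[FV71] L. Fisher and J. W. Van Ness. Admissible clustering procedures. *Biometrika*, 58:91–104, 1971.

[KDGT26] D. Kuroda, M. Dreveton, M. Grossglauser, and P. Thiran. Hierarchical clustering can jointly satisfy richness, consistency, and scale invariance. arXiv:2609.11173, 2026.

[Lov73] L. Lovász. Coverings and colorings of hypergraphs. In *Proceedings of the Fourth Southeastern Conference on Combinatorics, Graph Theory, and Computing*, pages 3–12, 1973.

[LW67] G. N. Lance and W. T. Williams. A general theory of classificatory sorting strategies: 1. Hierarchical systems. *The Computer Journal*, 9:373–380, 1967.

[Sha26] D. Sharma. Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887, 2026.
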